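# A Prior-Free Central Limit Theorem for Random Projections of the Posterior in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf N$ is white Gaussian noise of variance $\sigma^2$ in $\mathbb R^n$ and the input $\mathbf X$ has an arbitrary distribution. This paper studies the conditional distribution of the estimation error $\mathbf X-\mathbb E[\mathbf X|\mathbf Y]$ given $\mathbf Y$, seen through a uniformly random $k$-dimensional orthogonal projection.

The first part shows that this distribution is close to an isotropic Gaussian whose variance is $\sigma^2/n$ times the divergence of the conditional mean. On average over the output and the projection, the squared Wasserstein distance is at most $C\sigma^2k^2n^{-1/2}\log^2(2+\sqrt n/k)$. After Gaussian smoothing at a fixed resolution relative to $\sigma$, the average relative entropy is $O(k^2/\sqrt n)$. The bounds hold at every noise level and need no moment, independence or log-concavity assumption on the input.

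The second part shows that, after smoothing, the worst case over inputs has order exactly $k\min\{1,k/\sqrt n\}$. The error per coordinate, including the unsmoothed Wasserstein error, vanishes uniformly over inputs if and only if $k=o(\sqrt n)$. Averaging the signal-to-noise ratio over a window of relative width $\delta\le1$ replaces $\sqrt n$ by $\sqrt n+n\delta$ in both statements.

The third part extends the upper bounds to correlated noise and to linear models of full column rank. It also shows that the exceptional projections have exponentially small measure, and that conditional cumulants of order three and higher vanish asymptotically in a random direction.

**Index Terms:** Vector Gaussian noise, conditional mean estimator, estimation error, conditional cumulants, central limit theorem, random projections.

## I. Introduction

We work with the observation model
$$
\mathbf Y=\mathbf X+\mathbf N,\qquad \mathbf N\sim\mathcal N(\mathbf 0,\sigma^2\mathsf I_n), \tag{1}
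$$
where $\mathbf X\in\mathbb R^n$ is independent of $\mathbf N$ and is otherwise unrestricted. Write $\hat{\mathbf X}(\mathbf y)=\mathbb E[\mathbf X|\mathbf Y=\mathbf y]$ and $\Sigma(\mathbf y)=\mathsf{Var}(\mathbf X|\mathbf Y=\mathbf y)$. The estimation error is $\mathbf W=\mathbf X-\hat{\mathbf X}(\mathbf Y)$.

Dytso, Poor and Shamai [1] showed that every conditional cumulant of $\mathbf X$ is given by derivatives of $\hat{\mathbf X}$. The second-order case is the identity of Hatsell and Nolte [2], which gives
$$
v(\mathbf y):=\frac1n\operatorname{Tr}\Sigma(\mathbf y)=\frac{\sigma^2}{n}\operatorname{div}\hat{\mathbf X}(\mathbf y). \tag{2}
$$
For $n=1$, they also derived the density of the estimation error. Their formula involves the input distribution and the inverse of $\hat X$, which they expand in conditional cumulants of all orders. They showed, too, that the third conditional cumulant of a non-Gaussian scalar input is nonzero almost everywhere.

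We ask what the estimation error looks like when $n$ is large. For every input, most low-dimensional projections of $\mathbf W$ turn out to be conditionally close to $\mathcal N(\mathbf 0,v(\mathbf Y)\mathsf I)$. The conditional mean and its divergence therefore describe these projections of the posterior. We also find how many dimensions can be examined at once before this description fails.

The Gaussianity of typical projections goes back to Sudakov [3] and to Diaconis and Freedman [4]. It requires that the norm of the vector concentrate and that two independent copies be nearly orthogonal. Under conditions of this kind, the dimension of the projection can in general grow only like $\log n/\log\log n$ [5]. A power of $n$ is possible for isotropic log-concave distributions [6]. Reeves [7] bounded the two distances used here in terms of moments of the norm and of the inner product.

For posteriors, the closest work is that of Reeves and Pfister [8], on i.i.d. inputs and random linear measurements. They control posterior correlations by the drop in the minimum mean squared error (MMSE) caused by one more measurement. This gives a central limit theorem on average over the number of measurements, and we borrow the device. Other general decorrelation results [9]–[11] add a side channel whose strength is averaged over or suitably chosen. Central limit theorems for product priors in low-SNR regression appear in [12]. Coordinate marginals, in contrast, need not be Gaussian [13].

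Here the input is arbitrary and the channel is not perturbed. The noise level may thus sit at a phase transition of the input, as happens for a code operating at capacity. The scale $n^{-1/2}$ of such transitions is familiar from [14] and [15], and it is what limits the dimension of the projection.

*Contribution.* The results are organized as follows.

- Section II collects notation and three known tools.
- In Section III, Theorem 1 states the central limit theorem.
- In Section IV, two identities are derived from the derivative identity of [1]:
  - Proposition 1 bounds the drop in MMSE caused by additional measurements; and
  - Proposition 2 controls the conditional fluctuations of $\|\mathbf W\|$.
- In Section V, Proposition 3 converts these estimates into a Gaussian coupling, and Theorem 1 follows.
- In Section VI, Theorem 2 treats a window of noise levels. Theorem 3 gives a matching converse, valid for every projection and every Gaussian approximation. Corollary 1 lists the resulting thresholds.
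- Section VII gives applications to linear models, fixed projections and conditional cumulants.

## II. Preliminaries: Notation and Known Tools

### A. Notation

The letter $C$ denotes an absolute constant that may change from line to line. The positive constants $c_\tau$ and $C_\tau$ depend only on $\tau$. Logarithms are natural and $[n]=\{1,\dots,n\}$. The Euclidean and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$, and $\|U\|_2=(\mathbb E U^2)^{1/2}$ for a random variable $U$. We write $d_2$ for the quadratic Wasserstein distance, $D$ for relative entropy, and $\phi_t$ for the density of $\mathcal N(\mathbf 0,t\mathsf I)$.

The posterior in (1) has moments of all orders, whatever the input. Since $\mathbf W=\mathbb E[\mathbf N|\mathbf Y]-\mathbf N$, the error also has moments of all orders, and
$$
\mathbb E[\mathbf W\mathbf W^{\mathsf T}]\preceq\sigma^2\mathsf I_n,\qquad \operatorname{Tr}\Sigma(\mathbf Y)\le\mathbb E\big[\|\mathbf N\|^2\,\big|\,\mathbf Y\big]. \tag{3}
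$$

### B. Known Tools

We use two cases of the derivative identity [1, Thm. 1]. The Jacobian of $\hat{\mathbf X}$ is $\Sigma/\sigma^2$. Also, for a bounded function $U$ of $\mathbf X$,
$$
\nabla_{\mathbf y}\mathbb E[U|\mathbf Y=\mathbf y]=\sigma^{-2}\,\mathsf{Cov}(\mathbf X,U|\mathbf Y=\mathbf y). \tag{4}
$$

The second tool is Gaussian integration by parts. If $\mathbf N$ is standard Gaussian and $\mathbf F$ is a $C^1$ vector field, then
$$
\mathbb E[\mathbf N\cdot\mathbf F(\mathbf N)]=\mathbb E[\operatorname{div}\mathbf F(\mathbf N)], \tag{5}
$$
provided that $\|\mathbf F(\mathbf N)\|$ and both integrands are integrable.

The third tool compares $d_2$ with a negative Sobolev norm [16], [17]. Let $\gamma=\mathcal N(0,1)$ and let $H_\ell$ be its orthonormal Hermite polynomials. If a probability measure $\nu$ satisfies $d\nu/d\gamma\in L^2(\gamma)$, then
$$
d_2^2(\nu,\gamma)\le4\sum_{\ell\ge1}\frac1\ell\Big(\int H_\ell\,d\nu\Big)^2. \tag{6}
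$$

## III. A Central Limit Theorem for the Estimation Error

Let $\Theta$ be a $k\times n$ matrix with orthonormal rows. Let $\tau\ge0$, and let $\mathbf G\sim\mathcal N(\mathbf 0,\mathsf I_k)$ be independent of $(\mathbf X,\mathbf N)$. We compare
$$
P_{\mathbf y,\Theta}^\tau=\operatorname{Law}(\Theta\mathbf W+\tau\mathbf G\mid\mathbf Y=\mathbf y)
\quad\text{with}\quad
Q_{\mathbf y}^\tau=\mathcal N\big(\mathbf 0,(v(\mathbf y)+\tau^2)\mathsf I_k\big).
$$
The parameter $\tau$ is the resolution, and $\tau=0$ means no smoothing. Averaging over $\mathbf Y$, set
$$
\mathcal W_\tau(\Theta)=\mathbb E\,d_2^2(P^\tau_{\mathbf Y,\Theta},Q^\tau_{\mathbf Y}),\qquad
\mathcal D_\tau(\Theta)=\mathbb E\,D(P^\tau_{\mathbf Y,\Theta}\|Q^\tau_{\mathbf Y}).
$$
A bar denotes a further average over a uniformly distributed $\Theta$.

**Theorem 1.** *For every input in (1), every $\sigma>0$, every $k\in[n]$ and every $\tau\ge0$,*
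$$
\overline{\mathcal W}_\tau\le C\sigma^2\frac{k^2}{\sqrt n}\,\log^2\Big(2+\min\Big\{\frac{\sigma^2}{\tau^2},\frac{\sqrt n}{k}\Big\}\Big). \tag{7}
$$
*If $\tau>0$, then also*
$$
\overline{\mathcal D}_\tau\le C\,\frac{\sigma^2}{\tau^2}\log^2\Big(2+\frac{\sigma^2}{\tau^2}\Big)\frac{k^2}{\sqrt n}. \tag{8}
$$

*Proof:* See Section V-C. ∎

The error in (7) is measured in units of the noise variance. It does not describe the shape of the posterior on its own scale when $v$ is much smaller than $\sigma^2k/\sqrt n$.

**Example.** Let $\mathbf X$ be uniform on $\{-1,1\}^n$. Each coordinate has a two-point posterior whose form does not depend on $n$, so the theorem cannot hold for all projections. Every projection of the posterior is discrete, so (8) needs $\tau>0$.

We record three elementary comparisons, valid for each $\Theta$:
$$
\mathcal W_\tau\le2k\sigma^2,\qquad
\mathcal W_\tau\le2\mathcal W_t+8kt^2\ \ (t\ge\tau),\qquad
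\mathcal D_{\sqrt{\tau^2+t^2}}\le\frac{\mathcal W_\tau}{2t^2}\ \ (t>0). \tag{9}
$$
The first follows from (3) by coupling the unsmoothed laws independently and adding the same $\tau\mathbf G$ to both. The second is the triangle inequality. The third follows from joint convexity of $D$, applied to an optimal coupling, because $D(\mathcal N(\mathbf a,t^2\mathsf I)\|\mathcal N(\mathbf b,t^2\mathsf I))=\|\mathbf a-\mathbf b\|^2/(2t^2)$.

## IV. Two Identities for the Estimation Error

In Sections IV and V we rescale so that $\sigma=1$. Fix $\tau>0$ and put
$$
\Lambda=\log(2+\tau^{-2}),\qquad \xi=\|\mathbf N\|^2-n .
$$
Note that $\mathbb E\xi^2=2n$.

### A. The Value of Additional Measurements

Let $\mathsf A$ be a $k\times n$ matrix whose rows $\mathbf a_j$ are i.i.d. $\mathcal N(\mathbf 0,\mathsf I_n/n)$ and independent of $(\mathbf X,\mathbf N,\mathbf G)$. Consider the auxiliary measurements $\mathbf Z=\mathsf A\mathbf X+\tau\mathbf G$. They reduce the MMSE by
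$$
\Gamma_k=\mathbb E\big\|\mathbb E[\mathbf X|\mathbf Y,\mathsf A,\mathbf Z]-\mathbb E[\mathbf X|\mathbf Y]\big\|^2 .
$$
Their conditional information density is
$$
\iota=\log\frac{p(\mathbf Z|\mathbf X,\mathsf A)}{p(\mathbf Z|\mathbf Y,\mathsf A)}.
$$

**Proposition 1.** *For every input, $\|\iota\|_2\le Ck\Lambda$ and*
$$
\Gamma_k=\mathbb E[\iota\,\xi]\le Ck\Lambda\sqrt n. \tag{10}
$$

*Proof:* If $\mathbb E e^U\le1$, then $\mathbb P[U>t]\le e^{-t}$, and hence $\|U_+\|_2\le\sqrt2$. This applies to $U=-\iota$. It also applies to $U=\log\big(q(\mathbf Z)/p(\mathbf Z|\mathbf Y,\mathsf A)\big)$, where $q(\mathbf z)=\phi_{1+\tau^2}(\mathbf z-\mathsf A\mathbf Y)$. Moreover,
$$
\log\frac{p(\mathbf Z|\mathbf X,\mathsf A)}{q(\mathbf Z)}\le\frac k2\log(1+\tau^{-2})+\frac{\|\tau\mathbf G-\mathsf A\mathbf N\|^2}{2(1+\tau^2)} .
$$
Given $\mathbf N$, the last numerator is $\tau^2+\|\mathbf N\|^2/n$ times a $\chi_k^2$ variable. The last term therefore has $L^2$ norm at most $3k/2$. Together these bounds give $\|\iota\|_2\le Ck\Lambda$.

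Next fix $(\mathsf A,\mathbf z)$ and apply (4) to the bounded function $U=p(\mathbf z|\mathbf X,\mathsf A)$. By Bayes' rule,
$$
\nabla_{\mathbf y}\log p(\mathbf z|\mathbf y,\mathsf A)=\mathbb E[\mathbf X|\mathbf y,\mathsf A,\mathbf z]-\mathbb E[\mathbf X|\mathbf y].
$$
Let $\mathbf D$ be this vector evaluated at $(\mathbf Y,\mathsf A,\mathbf Z)$.

The noise is independent of $(\mathbf X,\mathsf A,\mathbf Z)$. Conditionally on that triple, apply (5) to the field $\iota\mathbf N$, whose divergence is $n\iota-\mathbf N\cdot\mathbf D$. The integrability conditions hold because $\iota$ and $\|\mathbf D\|$ are square integrable. We obtain
$$
\mathbb E[\iota\,\xi]=-\mathbb E[\mathbf N\cdot\mathbf D]=\mathbb E[\mathbf W\cdot\mathbf D]=\mathbb E\|\mathbf D\|^2=\Gamma_k .
$$
The second equality holds because $\mathbf N+\mathbf W$ is a function of $\mathbf Y$ and $\mathbb E[\mathbf D|\mathbf Y]=\mathbf 0$. The third holds because $\mathbb E[\mathbf W|\mathbf Y,\mathsf A,\mathbf Z]=\mathbf D$. The Cauchy–Schwarz inequality completes the proof. ∎

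The MMSE itself can be of order $n$. By (10), $o(\sqrt n)$ measurements at a fixed resolution change it by $o(n)$, even at a phase transition.

### B. The Length of the Error

Define
$$
R=\sqrt{n\tau^2+\|\mathbf W\|^2},\qquad r=\sqrt{\mathbb E[R^2|\mathbf Y]}=\sqrt{n(\tau^2+v(\mathbf Y))},
$$
and
$$
\alpha=\mathbb E\Big[\frac{\operatorname{Tr}\Sigma^2}{r^2}\Big],\qquad \beta=\mathbb E(R-r)^2 .
$$
If $\mathbf W'$ is a conditionally independent copy of $\mathbf W$ given $\mathbf Y$, then $\operatorname{Tr}\Sigma^2=\mathbb E[(\mathbf W\cdot\mathbf W')^2|\mathbf Y]$. Thus $\alpha$ measures near orthogonality and $\beta$ measures concentration of the norm, which are the two hypotheses of [3], [4].

In Gaussian noise, the first quantity controls the second. The following identity is a localized relative of the second-order Stein formula [18].

**Proposition 2.** *Let $\psi=\log(R^2/(n\tau^2))$. For every input,*
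$$
\mathbb E\,\mathsf{Cov}(\psi,R^2|\mathbf Y)=4\,\mathbb E\Big[\frac{\mathbf W^{\mathsf T}\Sigma\mathbf W}{R^2}\Big]-\mathbb E\,\mathsf{Cov}(\psi,\xi|\mathbf Y). \tag{11}
$$
*Consequently, $\beta\le48\alpha+4\tau^{-2}$.*

*Proof:* Given $\mathbf X$, the Jacobian of $\mathbf W$ with respect to $\mathbf N$ is $-\Sigma$. Hence
$$
\operatorname{div}(\psi\mathbf W)=-\psi\operatorname{Tr}\Sigma-2\,\mathbf W^{\mathsf T}\Sigma\mathbf W/R^2 .
$$
All the terms needed for (5) are integrable, by (3) and the bound $0\le\psi\le\|\mathbf W\|^2/(n\tau^2)$. Since $\mathbb E[\mathbf N\cdot\mathbf W|\mathbf Y]=-\operatorname{Tr}\Sigma$, identity (5) reads
$$
\mathbb E\,\mathsf{Cov}(\psi,\mathbf N\cdot\mathbf W|\mathbf Y)=-2\,\mathbb E[\mathbf W^{\mathsf T}\Sigma\mathbf W/R^2].
$$
Now $2\,\mathbf N\cdot\mathbf W=\|\mathbf N+\mathbf W\|^2-\|\mathbf N\|^2-\|\mathbf W\|^2$, and the first term on the right is a function of $\mathbf Y$. This proves (11).

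We estimate the three terms of (11) in turn. For $a,b>0$ we have $(\log a^2-\log b^2)(a^2-b^2)\ge4(a-b)^2$. Applying this to two conditionally independent copies of $R$ gives $\mathsf{Cov}(\psi,R^2|\mathbf Y)\ge4\,\mathsf{Var}(R|\mathbf Y)$. Also,
$$
\mathbb E[(R-r)^2|\mathbf Y]=2r\big(r-\mathbb E[R|\mathbf Y]\big)\le2\,\mathsf{Var}(R|\mathbf Y).
$$
The left side of (11) is therefore at least $2\beta$.

As a function of $R$, the variable $\psi$ is Lipschitz with constant $2/(\tau\sqrt n)$. Since $\mathbb E\,\mathsf{Var}(R|\mathbf Y)\le\beta$,
$$
|\mathbb E\,\mathsf{Cov}(\psi,\xi|\mathbf Y)|\le\sqrt{8\beta}/\tau\le\beta/2+4\tau^{-2}.
$$

For the remaining term, note that
$$
\mathbb E\big[r^2\,1_{\{R<r/2\}}\big]\le4\beta. \tag{12}
$$
The largest eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda\le r^2/32+8\lambda^2/r^2$. Splitting according to whether $R\ge r/2$, we get
$$
\mathbb E\Big[\frac{\mathbf W^{\mathsf T}\Sigma\mathbf W}{R^2}\Big]\le4\alpha+\mathbb E\big[\lambda1_{\{R<r/2\}}\big]\le12\alpha+\frac\beta8 .
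$$
Substituting the three estimates into (11) gives $2\beta\le48\alpha+\beta+4\tau^{-2}$. ∎

The quantity $\alpha$ is in turn controlled by the value of a single measurement.

**Lemma 1.** *For every input, $\alpha\le3\Gamma_1$. Hence*
$$
\alpha+\beta\le C(\Gamma_1+\tau^{-2}). \tag{13}
$$

*Proof:* Put $U_1=\|\Sigma\mathbf a_1\|^2$ and $U_2=\mathbf a_1^{\mathsf T}\Sigma\mathbf a_1+\tau^2$. Given $(\mathbf Y,\mathbf a_1)$, linear regression of $\mathbf X$ on $Z_1$ reduces the mean squared error by $U_1/U_2$. Thus $\Gamma_1\ge\mathbb E[U_1/U_2]$.

Gaussian moment formulas give $\mathbb E[U_1|\mathbf Y]=\operatorname{Tr}\Sigma^2/n$ and
$$
\mathbb E[U_1U_2|\mathbf Y]=\frac{r^2\operatorname{Tr}\Sigma^2+2\operatorname{Tr}\Sigma^3}{n^2}\le\frac{3r^2\operatorname{Tr}\Sigma^2}{n^2}.
$$
By the Cauchy–Schwarz inequality, $\mathbb E[U_1|\mathbf Y]^2\le\mathbb E[U_1/U_2|\mathbf Y]\,\mathbb E[U_1U_2|\mathbf Y]$. It follows that $\mathbb E[U_1/U_2|\mathbf Y]\ge\operatorname{Tr}\Sigma^2/(3r^2)$. Taking expectations gives $\alpha\le3\Gamma_1$, and Proposition 2 then gives (13). ∎

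## V. From the Identities to a Gaussian Coupling

### A. One Direction

**Lemma 2.** *For every input,*
$$
\mathbb E\,d_2^2\Big(\operatorname{Law}(Z_1|\mathbf Y,\mathbf a_1),\ \mathcal N\big(\mathbf a_1\cdot\hat{\mathbf X}(\mathbf Y),\,r^2/n\big)\Big)\le\frac{C\Lambda}{n}\big(\Gamma_1+1+\tau^{-2}\big).
$$

*Proof:* See Appendix A. ∎

### B. Many Directions

Conditioning on earlier measurements changes the input distribution and leaves the channel intact. Because Lemma 2 holds for every input, it can be applied repeatedly. The resulting coordinate-by-coordinate coupling is of the kind used in [19].

**Proposition 3.** *For every input and every $k\in[n]$,*
$$
\overline{\mathcal W}_\tau\le\frac{Ck\Lambda}{n}\big(\Gamma_k+k+\tau^{-2}\big). \tag{14}
$$

*Proof:* Let $\mathcal F_j$ be generated by $\mathbf Y$ and $(\mathbf a_i,Z_i)_{i\le j}$. Define $\hat{\mathbf X}_j$, $R_j$ and $r_j$ as before, with $\mathcal F_j$ in place of $\mathbf Y$. The increments of $\hat{\mathbf X}_j$ are orthogonal, so
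$$
\mathbb E\|\hat{\mathbf X}_j-\hat{\mathbf X}_i\|^2\le\Gamma_k,\qquad 0\le i\le j\le k. \tag{15}
$$

Given $(\mathbf a_i,Z_i)_{i<j}$, the noise is still standard Gaussian and independent of $\mathbf X$. Lemmas 1 and 2 therefore apply conditionally. In the conditional problem, the average value of $\Gamma_1$ is $\mathbb E\|\hat{\mathbf X}_j-\hat{\mathbf X}_{j-1}\|^2$, which is at most $\Gamma_k$.

Let $F_j$ be the conditional distribution function of $Z_j$ given $(\mathcal F_{j-1},\mathbf a_j)$. It is continuous, and it is unchanged by conditioning on the later rows of $\mathsf A$. Set $\zeta_j=\Phi^{-1}(F_j(Z_j))$, where $\Phi$ is the standard normal distribution function. Each $\zeta_j$ is standard normal given $(\mathcal F_{j-1},\mathsf A)$. Hence $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$ is standard Gaussian and independent of $(\mathbf Y,\mathsf A)$.

The monotone coupling is optimal on the line, so Lemma 2 gives
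$$
\mathbb E\Big(Z_j-\mathbf a_j\cdot\hat{\mathbf X}_{j-1}-\frac{r_{j-1}}{\sqrt n}\zeta_j\Big)^2\le\frac{C\Lambda}{n}(\Gamma_k+1+\tau^{-2}).
$$
We now replace $(\hat{\mathbf X}_{j-1},r_{j-1})$ by $(\hat{\mathbf X}_0,r_0)$. Since $\mathbf a_j$ is independent of $\mathcal F_{j-1}$, (15) gives
$$
\mathbb E\big(\mathbf a_j\cdot(\hat{\mathbf X}_{j-1}-\hat{\mathbf X}_0)\big)^2\le\Gamma_k/n.
$$
Next, $|R_{j-1}-R_0|\le\|\hat{\mathbf X}_{j-1}-\hat{\mathbf X}_0\|$, and $\zeta_j$ is independent of $\mathcal F_{j-1}$. By (13) and (15),
$$
\mathbb E\big[(r_{j-1}-r_0)^2\zeta_j^2\big]\le3\,\mathbb E\big[(r_{j-1}-R_{j-1})^2+(R_{j-1}-R_0)^2+(R_0-r_0)^2\big]\le C(\Gamma_k+\tau^{-2}).
$$
Combining the last three displays and summing over $j$ yields
$$
\mathbb E\big\|\mathsf A\mathbf W+\tau\mathbf G-\sqrt{v(\mathbf Y)+\tau^2}\,\boldsymbol\zeta\big\|^2\le\frac{Ck\Lambda}{n}(\Gamma_k+1+\tau^{-2}). \tag{16}
$$

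Finally, write $\mathsf A=\mathsf B\Theta$ with $\mathsf B=(\mathsf A\mathsf A^{\mathsf T})^{1/2}$. By rotational invariance, $\Theta$ is uniform and independent of $\mathsf B$. Using (3) and $|\sqrt x-1|\le|x-1|$,
$$
\mathbb E\|(\mathsf A-\Theta)\mathbf W\|^2=\frac{\mathbb E\|\mathbf W\|^2}{n}\,\mathbb E\|\mathsf B-\mathsf I\|_{\rm HS}^2\le\mathbb E\|\mathsf A\mathsf A^{\mathsf T}-\mathsf I\|_{\rm HS}^2=\frac{k(k+1)}n .
$$
Given $(\mathbf Y,\Theta)$, the vectors $\Theta\mathbf W+\tau\mathbf G$ and $\sqrt{v(\mathbf Y)+\tau^2}\,\boldsymbol\zeta$ form a coupling of $P^\tau_{\mathbf Y,\Theta}$ and $Q^\tau_{\mathbf Y}$. Together with (16), this proves (14). ∎

### C. Proof of Theorem 1

Let $t^2=k/\sqrt n$. If $\tau\ge t$, then $\tau^{-2}\le\sqrt n$, and (10) and (14) give $\overline{\mathcal W}_\tau\le C\Lambda^2k^2/\sqrt n$. This is (7).

If $0\le\tau<t$, the second comparison in (9) gives $\overline{\mathcal W}_\tau\le2\overline{\mathcal W}_t+8k^2/\sqrt n$. The previous case then gives (7).

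The third comparison in (9) gives $\overline{\mathcal D}_\tau\le\tau^{-2}\,\overline{\mathcal W}_{\tau/\sqrt2}$, which proves (8). Rescaling restores a general $\sigma$. ∎

## VI. Windows of Noise Levels and Optimality

In this section the noise variance is $1/S$, where $S$ is uniform on $[1,1+\delta]$ and $0\le\delta\le1$. The variable $S$ is independent of the input and known to the observer. We write $\mathbb E_S$ for the average over $S$. The case $\delta=0$ is a fixed noise level. Put
$$
L=\sqrt n+n\delta.
$$

### A. Averaging over the Noise Level

**Theorem 2.** *For every input, every $k\in[n]$ and every $\tau>0$, both $\mathbb E_S\overline{\mathcal W}_\tau$ and $\mathbb E_S\overline{\mathcal D}_\tau$ are at most $C_\tau k\min\{1,k/L\}$.*

*Proof:* By (9), it suffices to treat $\overline{\mathcal W}_\tau$. The bounds $2k$ and $C_\tau k^2/\sqrt n$ are already known. It remains to prove the bound $C_\tau k^2/(n\delta)$ for $\delta>0$.

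Let $\Gamma_k(s)$ be the drop in MMSE at noise variance $1/s$. Let $\mathbf Y$ and $\mathbf Y'$ be observations of $\mathbf X$ in independent noises of unit variance.

The I-MMSE formula [20] states that, for a square-integrable input, the mutual information at a given signal-to-noise ratio is half the integral of the MMSE up to that ratio. Apply it to the laws of $\mathbf X$ given $\mathbf Y$ and given $(\mathbf Y,\mathsf A,\mathbf Z)$. Since the ratios of independent observations add,
$$
\begin{aligned}
\frac12\int_1^2\Gamma_k(s)\,ds&=I(\mathbf X;\mathbf Y'|\mathbf Y,\mathsf A)-I(\mathbf X;\mathbf Y'|\mathbf Y,\mathsf A,\mathbf Z)\\
&=I(\mathbf Z;\mathbf Y'|\mathbf Y,\mathsf A)\le I(\mathbf Z;\mathbf X|\mathbf Y,\mathsf A)=\mathbb E\,\iota\le Ck\Lambda .
\end{aligned}
$$
For $s\in[1,2]$, a rescaling of (14) gives $\overline{\mathcal W}_\tau\le C_\tau k(\Gamma_k(s)+k)/n$. Averaging over $[1,1+\delta]$ finishes the proof. ∎

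### B. A Matching Converse

One might hope to do better by using the full conditional covariance $\Theta\Sigma\Theta^{\mathsf T}$, or by choosing $\Theta$ carefully. Neither helps in the worst case. Define $\mathcal W^*_\tau(\Theta)$ and $\mathcal D^*_\tau(\Theta)$ by replacing $Q^\tau_{\mathbf y}$, separately for each $\mathbf y$, with the best Gaussian approximation of $P^\tau_{\mathbf y,\Theta}$. Its mean and covariance are unrestricted.

**Theorem 3.** *Fix $n$, $k\in[n]$, $\delta\in[0,1]$ and $\tau\ge0$. There is an input such that, for every $\Theta$,*
$$
\mathbb E_S\mathcal W^*_\tau(\Theta)\ge c_\tau k\min\{1,k/L\}.
$$
*If $\tau>0$, the same bound holds for $\mathbb E_S\mathcal D^*_\tau(\Theta)$.*

*Proof:* See Appendix B. ∎

The input is an equal mixture of a Gaussian distribution and a code whose rate is close to capacity.

**Corollary 1.** *For fixed $\tau>0$, the suprema over inputs of $\mathbb E_S\overline{\mathcal W}_\tau$ and $\mathbb E_S\overline{\mathcal D}_\tau$ both have order*
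$$
k\min\Big\{1,\frac{k}{\sqrt n+n\delta}\Big\},
$$
*with constants depending only on $\tau$. Moreover, as $n\to\infty$:*

- *The unsmoothed error per coordinate, $\mathbb E_S\overline{\mathcal W}_0/k$, tends to zero uniformly over inputs if and only if $k=o(\sqrt n+n\delta)$.*
- *At a fixed noise level and fixed $\tau>0$, the total relative entropy $\overline{\mathcal D}_\tau$ tends to zero uniformly over inputs if and only if $k=o(n^{1/4})$.*

*Proof:* Combine Theorems 2 and 3. For the upper bound without smoothing, use $\overline{\mathcal W}_0\le2\overline{\mathcal W}_t+8kt^2$, and let $t\to0$ after $n\to\infty$. ∎

## VII. Applications

### A. Correlated Noise and Linear Models

**Corollary 2.** *Let $\mathbf Y=\mathsf H\mathbf X+\mathbf N$, where $\mathbf N\sim\mathcal N(\mathbf 0,\mathsf K)$ is independent of $\mathbf X\in\mathbb R^n$ and $\mathsf K$ is positive definite. Suppose that $\mathsf M=\mathsf H^{\mathsf T}\mathsf K^{-1}\mathsf H\succeq\sigma^{-2}\mathsf I_n$. Then (7) and (8) hold for every input, with $v(\mathbf y)=\frac1n\operatorname{Tr}\mathsf{Var}(\mathbf X|\mathbf Y=\mathbf y)$.*

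*Proof:* Put $\mathsf M'=\mathsf M-\sigma^{-2}\mathsf I_n$. Consider $\mathbf Y'=\mathbf X+\sigma\mathbf N'$ and $\mathbf V=\mathsf M'\mathbf X+(\mathsf M')^{1/2}\mathbf N''$, with independent standard Gaussian noises.

The statistic $\mathsf H^{\mathsf T}\mathsf K^{-1}\mathbf Y$ is sufficient in the original model, and $\sigma^{-2}\mathbf Y'+\mathbf V$ is sufficient in the new one. Given $\mathbf X$, both have law $\mathcal N(\mathsf M\mathbf X,\mathsf M)$. The two random posteriors thus have the same distribution. Apply Theorem 1 to $\mathbf Y'$ conditionally on $\mathbf V$, and average over $\mathbf V$. ∎

Taking $\mathsf H=\mathsf I$ gives the model of [1], with $\sigma^2$ the largest eigenvalue of $\mathsf K$. The corollary also covers Bayesian linear regression with an arbitrary prior and any design of full column rank. The number of parameters may be proportional to the sample size.

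### B. Fixed Projections

**Corollary 3.** *In model (1), let $n\ge3$, $k<n$ and $t>0$. For every input, the set of $\Theta$ for which*
$$
\mathcal W_\tau(\Theta)^{1/2}>\overline{\mathcal W}_\tau^{\,1/2}+\sigma t
$$
*has uniform measure at most $e^{-(n-2)t^2/24}$.*

*Proof:* The law $Q^\tau_{\mathbf y}$ does not depend on $\Theta$. By the triangle inequality and (3),
$$
\big|\mathcal W_\tau(\Theta)^{1/2}-\mathcal W_\tau(\Theta')^{1/2}\big|\le\big(\mathbb E\|(\Theta-\Theta')\mathbf W\|^2\big)^{1/2}\le\sigma\|\Theta-\Theta'\|_{\rm HS}.
$$
Realize $\Theta$ as the first $k$ rows of a uniform element of $SO(n)$. A function on $SO(n)$ that is $1$-Lipschitz for $\|\cdot\|_{\rm HS}$ exceeds its mean by $t$ with probability at most $e^{-(n-2)t^2/24}$ [21, Thm. 5.17]. By Jensen's inequality, the mean here is at most $\overline{\mathcal W}_\tau^{\,1/2}$. ∎

**Remark 1.** Take $k=1$ and a unit vector $\boldsymbol\theta$. A law at Wasserstein distance $d$ from $\mathcal N(0,v)$ is at Kolmogorov distance at most
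$$
\inf_{h>0}\Big(\frac{d^2}{h^2}+\frac h{\sqrt{2\pi v}}\Big)\le2\,(d^2/v)^{1/3}.
$$
Consider the interval $\boldsymbol\theta\cdot\hat{\mathbf X}(\mathbf Y)\pm z\sqrt{v(\mathbf Y)}$ on the event that $v(\mathbf Y)/\sigma^2$ exceeds a fixed positive number. For all but a vanishing fraction of directions, its posterior coverage tends in probability to $2\Phi(z)-1$. By (2), the interval is computed from the conditional mean alone.

### C. Conditional Cumulants

Let $\kappa_j(\mathbf y,\boldsymbol\theta)$ be the $j$-th cumulant of $\boldsymbol\theta\cdot\mathbf X$ given $\mathbf Y=\mathbf y$. By [1, Sec. VI],
$$
\kappa_j(\mathbf y,\boldsymbol\theta)=\sigma^{2(j-1)}\frac{d^{j-1}}{dt^{j-1}}\,\boldsymbol\theta\cdot\hat{\mathbf X}(\mathbf y+t\boldsymbol\theta)\Big|_{t=0}.
$$
In a random direction, each nonlinear Taylor coefficient of this function of $t$ vanishes as $n$ grows.

**Corollary 4.** *In model (1), let $\boldsymbol\theta$ be uniform on the unit sphere and independent of $(\mathbf X,\mathbf N)$. For every input and every $j\ge2$,*
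$$
\mathbb E\big|\kappa_j(\mathbf Y,\boldsymbol\theta)-v(\mathbf Y)1_{\{j=2\}}\big|\le C_j\,\sigma^jn^{-1/4},
$$
*where $C_j$ depends only on $j$.*

*Proof:* Take $\sigma=\tau=k=1$. Theorem 1 couples $U=\boldsymbol\theta\cdot\mathbf W+G$ with $U'=\sqrt{v(\mathbf Y)+1}\,\zeta$ so that $\|U-U'\|_2\le Cn^{-1/4}$. Here $\zeta$ is standard normal given $(\mathbf Y,\boldsymbol\theta)$. The quantity inside the absolute value is the difference of the $j$-th conditional cumulants of $U$ and $U'$.

By (3) and $\mathbf W=\mathbb E[\mathbf N|\mathbf Y]-\mathbf N$, each moment of $U$ and $U'$ is bounded by a constant depending only on its order. A cumulant is a polynomial in moments. Replace the conditional moments one at a time, using $|U^i-U'^i|\le i|U-U'|(|U|+|U'|)^{i-1}$. Hölder's inequality bounds the expectation of each resulting term by $C_j\|U-U'\|_2$. ∎

## VIII. Conclusion and Outlook

For every input in Gaussian noise, a random $k$-dimensional projection of the posterior is approximately Gaussian, with vanishing error per coordinate, as long as $k=o(\sqrt n)$. Its mean and variance are given by the conditional mean estimator and its divergence. The range $k=o(\sqrt n)$ is exact at a fixed noise level, and it widens to $k=o(n)$ on average over a fixed window of noise levels.

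Two questions remain open. Without smoothing, the bounds of Theorems 1 and 3 differ by the factor $\log^2(2+\sqrt n/k)$. Also, Pinsker's inequality gives convergence of the smoothed laws in total variation for $k=o(n^{1/4})$. That range is exact for expected relative entropy, but we have not determined the exact range for total variation.

## Appendix A: Proof of Lemma 2

Put $\mathbf h=\sqrt n\,\mathbf a_1$, $\mathbf u=\mathbf W/R$ and
$$
T=\mathbf h\cdot\mathbf u+\sqrt{1-\|\mathbf u\|^2}\,G_1 .
$$
Then $Z_1-\mathbf a_1\cdot\hat{\mathbf X}=RT/\sqrt n$. Given $(\mathbf X,\mathbf Y)$, the variable $T$ is standard normal, so $\mathbb E[(R-r)^2T^2]=\beta$. Let $\nu$ be the law of $T$ given $(\mathbf Y,\mathbf h)$. By the triangle inequality, $n$ times the quantity to be bounded is at most
$$
2\beta+2\,\mathbb E\big[r^2d_2^2(\nu,\gamma)\big]. \tag{17}
$$

Let $(\mathbf W',R',\mathbf u')$ be a conditionally independent copy given $\mathbf Y$, and set $\varrho=\mathbf u\cdot\mathbf u'$. Form $T'$ from $\mathbf u'$, the same $\mathbf h$, and an independent copy of $G_1$. Given $(\mathbf Y,\mathbf u,\mathbf u')$, the variables $T$ and $T'$ are jointly Gaussian with unit variances and correlation $\varrho$. Hence
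$$
\mathbb E\Big[\Big(\int H_\ell\,d\nu\Big)^2\,\Big|\,\mathbf Y\Big]=\mathbb E[H_\ell(T)H_\ell(T')|\mathbf Y]=\mathbb E[\varrho^\ell|\mathbf Y].
$$

We check that (6) applies. The law $\nu$ is a mixture of the laws $\mathcal N(\mathbf h\cdot\mathbf u,1-\|\mathbf u\|^2)$. The squared $L^2(\gamma)$ norm of the density of such a component, averaged over $\mathbf h$, is $(1-\|\mathbf u\|^2)^{-1}=R^2/(n\tau^2)$. This is integrable, so $d\nu/d\gamma\in L^2(\gamma)$ almost surely by convexity. In addition,
$$
1-|\varrho|\ge1-\|\mathbf u\|\ge\frac{n\tau^2}{2R^2},
$$
which justifies summing under the expectation. Therefore
$$
\mathbb E\big[r^2d_2^2(\nu,\gamma)\big]\le4\,\mathbb E\Big[r^2\sum_{\ell\ge1}\frac{\varrho^\ell}{\ell}\Big]\le4\,\mathbb E[r^2\varrho]+4\,\mathbb E\Big[r^2\varrho^2\Big(1+\log\frac{2R^2}{n\tau^2}\Big)\Big]. \tag{18}
$$

For the first term, write $r\mathbf u=\mathbf W+(r-R)\mathbf u$. Since $\mathbb E[\mathbf W|\mathbf Y]=\mathbf 0$ and $\|\mathbf u\|\le1$,
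$$
\mathbb E[r^2\varrho]=\mathbb E\big\|\mathbb E[(r-R)\mathbf u|\mathbf Y]\big\|^2\le\beta .
$$
For the second term, note that $\varrho^2\le16(\mathbf W\cdot\mathbf W')^2/r^4$ when $R,R'\ge r/2$, and that $\varrho^2\le1$ always. By (12),
$$
\mathbb E[r^2\varrho^2]\le16\alpha+8\beta .
$$
The last parenthesis in (18) is at most $C\Lambda+B$, where $B=\big(\log(\|\mathbf W\|^2/(8n))\big)_+$. It remains to bound $\mathbb E[r^2\varrho^2B]$.

Let $\bar\xi=\mathbb E[\xi|\mathbf Y]$. Then $\|\mathbf W\|^2\le4n+2(\xi+\bar\xi)$. Since $(x-c)_+\le x^2/(4c)$ for $c>0$,
$$
B\le\frac{(\|\mathbf W\|^2-8n)_+}{8n}\le\frac{(\xi+\bar\xi)^2}{32n^2}.
$$
As $\mathbb E\xi^4\le Cn^2$, this gives $\|B\|_2\le C/n$. By Jensen's inequality,
$$
r^2\,\mathbb E\big[\|\mathbf u'\|^2\,\big|\,\mathbf Y\big]=r^2\,\mathbb E\Big[1-\frac{n\tau^2}{R'^2}\,\Big|\,\mathbf Y\Big]\le r^2-n\tau^2=\operatorname{Tr}\Sigma .
$$
Using $\varrho^2\le\|\mathbf u'\|^2$, conditional independence and (3), we get
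$$
\mathbb E[r^2\varrho^2B]\le\mathbb E[B\operatorname{Tr}\Sigma]\le\|B\|_2\,\|\operatorname{Tr}\Sigma\|_2\le C.
$$
Thus (17) is at most $C\Lambda(\alpha+\beta)+C$, and (13) completes the proof. ∎

## Appendix B: Proof of Theorem 3

It suffices to prove the bound on $\mathcal D^*_\tau$ for every $\tau>0$. Indeed, the argument for (9) gives $\mathcal W^*_\tau\ge2\,\mathcal D^*_{\sqrt{\tau^2+1}}$, and data processing gives $\mathcal D^*_\tau\ge\mathcal D^*_{\sqrt{\tau^2+1}}$. The input constructed for resolution $\sqrt{\tau^2+1}$ therefore serves for both claims.

Fix $\tau>0$, and set
$$
b=\frac{\tau^2}{\tau^2+1/12},\qquad \eta=\frac{b-1-\log b}{4}>0 .
$$

*The input.* For distinct codewords $\mathbf c_1,\dots,\mathbf c_M$, let the input be standard Gaussian with probability $1/2$ and a uniformly chosen codeword otherwise. At noise variance $1/s$, put $\ell_i=\phi_{1/s}(\mathbf y-\mathbf c_i)/\phi_{1+1/s}(\mathbf y)$. The posterior consists of a Gaussian component with covariance $\mathsf I/(1+s)$ and weight $w_0$, together with atoms of weight $w_i$ at the codewords, where
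$$
w_0=\Big(1+\frac1M\sum_{i=1}^M\ell_i\Big)^{-1},\qquad w_i=\frac{w_0\ell_i}{M}.
$$
Call $\mathbf c_i$ *heavy* if $w_i\ge e^{-\eta k}/8$. Let $\varepsilon(\mathbf y,s)$ be the total weight of the heavy codewords if $w_0\ge1/4$, and zero otherwise.

We will choose a codebook for which
$$
\mathbb E\,\varepsilon(\mathbf Y,S)\ge\tfrac1{48}\min\{1,\eta k/L\}. \tag{19}
$$
We will also show that, for all $\mathbf y$, all $s\in[1,2]$ and all $\Theta$,
$$
\inf_{Q\text{ Gaussian}}D(P^\tau_{\mathbf y,\Theta}\|Q)\ge c_\tau k\,\varepsilon(\mathbf y,s). \tag{20}
$$
These two bounds prove the theorem.

*Proof of (19).* Draw the codewords independently from $\mathcal N(\mathbf 0,\mathsf I_n)$. Given that $\mathbf X=\mathbf c_1$,
$$
\log\ell_1=\frac n2\log(1+S)+\frac12\Big(\frac{\|\mathbf Y\|^2}{1+1/S}-S\|\mathbf N\|^2\Big).
$$
This distribution does not depend on $M$. Given $S$, the two terms in the last parenthesis are exchangeable $\chi_n^2$ variables. Half their difference is thus symmetric, with second moment at most $2n$. By Chebyshev's inequality, it lies in $[0,3\sqrt n]$ with probability at least $1/3$.

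The term $\frac n2\log(1+S)$ is positive and varies by at most $n\delta/4$. Hence $\log\ell_1$ falls in a fixed subinterval of $[0,\infty)$ of length $3L$ with probability at least $1/3$. Cover this subinterval by $\lceil3L/(\eta k)\rceil$ intervals of length $\eta k$. For some $u\ge0$ we then have
$$
\mathbb P\big[u-\eta k\le\log\ell_1\le u\,\big|\,\mathbf X=\mathbf c_1\big]\ge\tfrac1{12}\min\{1,\eta k/L\}.
$$
Choose $M=\lceil e^u\rceil$. On the displayed event, $e^{-\eta k}/2\le\ell_1/M\le1$.

Given $\mathbf X=\mathbf c_1$ and $(\mathbf c_1,\mathbf Y,S)$, each other $\ell_i$ has mean one. So $M^{-1}\sum_{i\ge2}\ell_i\le2$ with conditional probability at least $1/2$. When both events occur, $w_0\ge1/4$ and $\mathbf c_1$ is heavy.

Now $\mathbb E\,\varepsilon$ is the probability that $w_0\ge1/4$ and that $\mathbf X$ is a heavy codeword. The input is a codeword with probability $1/2$. By symmetry, (19) holds on average over codebooks, and hence for at least one codebook.

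*Proof of (20) when $\eta k\ge8$.* Assume $\varepsilon>0$. Let $P$ be the conditional law of $\Theta\mathbf X+\tau\mathbf G$, which is a translate of $P^\tau_{\mathbf y,\Theta}$. The Gaussian $Q$ minimizing $D(P\|Q)$ has the mean and covariance of $P$. Since $w_0\ge1/4$ and $s\le2$, this covariance is at least $(\tau^2+1/12)\mathsf I_k$.

Thus $Q$ is a mixture of translates of $\mathcal N(\mathbf 0,(\tau^2+1/12)\mathsf I_k)$. By the Chernoff bound, it gives any ball of radius $\tau\sqrt k$ mass at most
$$
\mathbb P[\chi_k^2\le bk]\le(be^{1-b})^{k/2}=e^{-2\eta k}.
$$
Let $\mathcal B$ be the union of the balls of this radius around the projected heavy codewords. There are at most $8\varepsilon e^{\eta k}$ of them, so $Q(\mathcal B)\le8\varepsilon e^{-\eta k}$. The median of $\chi_k^2$ is below $k$, so $P(\mathcal B)\ge\varepsilon/2$. By data processing,
$$
D(P\|Q)\ge P(\mathcal B)\Big(\log\frac{P(\mathcal B)}{Q(\mathcal B)}-1\Big)\ge\frac\varepsilon2(\eta k-\log16-1)\ge\frac{\varepsilon\eta k}{4}.
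$$

*Proof of (20) when $\eta k<8$.* Again assume $\varepsilon>0$. Let $\pi$ be the conditional law of the first coordinate of $\Theta\mathbf X$. It has an atom of weight at least $e^{-8}/8$, which we translate to the origin. It also has a Gaussian component of weight at least $1/4$ and variance at least $1/3$.

Here $k\varepsilon<8/\eta$. By data processing, it is therefore enough to bound $D(\pi*\phi_{\tau^2}\|Q)$ away from zero, uniformly over such $\pi$ and over Gaussian $Q$.

Suppose instead that the divergence tends to zero along a sequence $(\pi_j,Q_j)$. By Pinsker's inequality, the total variation distance also tends to zero. The atom then forces $Q_j([-1,1])$ to stay bounded below, so the means and variances of the $Q_j$ are bounded. Hence $(\pi_j*\phi_{\tau^2})$ is tight, and so is $(\pi_j)$.

Let $\pi_\infty$ be a weak limit point. Then $\pi_\infty*\phi_{\tau^2}$ is Gaussian, and dividing characteristic functions shows that $\pi_\infty$ is Gaussian. It retains an atom at the origin, so it is the point mass there. But every $\pi_j$ puts mass at least $\frac14\mathbb P[|G_1|\ge\sqrt3]$ outside $(-1,1)$, a contradiction. ∎
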